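# Loss thresholds for learning $t$-doped stabilizer states with few-copy measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-qubit state prepared by Clifford gates and $t=O(\log n)$ single-qubit non-Clifford gates can be learned from polynomially many copies measured one at a time. We ask how many copies must be measured jointly when every qubit is lost, at a known location, with probability $p$. For typical states we find three thresholds. Single-copy measurements need $(1-p/2)^{-n}$ copies up to polynomial factors when $p<1/2$. Two-copy measurements need only polynomially many copies when $p<1-1/\sqrt2\approx0.293$, and unrestricted measurements do so when $p<1/2$. Our main result is that the two-copy threshold cannot be raised by any adaptive strategy that measures $o(n)$ copies at a time. Thus, for $1-1/\sqrt2<p<1/2$, a random stabilizer state can be learned from $O(n)$ copies measured together, but requires $2^{\Omega(n)}$ copies if at most $cn$ are measured at a time, for a constant $c>0$.

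## 1 Introduction

Tomography of a general $n$-qubit state takes exponentially many copies, so much work has gone into finding families that are easier to learn. Stabilizer states can be learned from $O(n)$ copies [2, 3]. A *$t$-doped stabilizer state* is prepared from a computational basis state by Clifford gates and at most $t$ other single-qubit gates. For $t=O(\log n)$, these states can be learned efficiently by Bell measurements on pairs of copies [4, 5, 6].

Chia, Lai and Lin [1], and independently Grewal et al. [4], showed that single-copy measurements suffice. Bittel et al. [7] reduced the number of copies to $n2^{O(t)}$. With perfect copies, joint measurements therefore save at most a polynomial factor in this regime.

Noise has been studied through agnostic learning [8] and noisy Bell sampling [9, 10]. The cost of agnostic learning grows as the fidelity falls, and a constant rate of local noise makes the fidelity of a typical state exponentially small. Cotler, Gong and Kannan [11] showed that local depolarizing noise makes two-copy purity testing exponentially costly. They also showed that the two-copy advantage survives erasures if the state lies in a suitable *known* code.

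The algorithm of [1] rests on two facts. A non-Clifford gate removes at most two stabilizer generators, and a random stabilizer basis is reasonably likely to meet a group that lacks only a few generators. A lost qubit also removes at most two generators, but the losses change from copy to copy. This suggests our question: *how much qubit loss can a learner of $t$-doped states tolerate, as a function of the number $k$ of copies it can measure jointly?*

Some states tolerate no loss. The two GHZ states of opposite sign become identical when one qubit is removed. We therefore consider typical members of an arbitrary Clifford orbit of $t$-doped states. Our main theorem (Theorem 16) gives the following answer, where $p_*=1-1/\sqrt2$.

| Copies measured at a time | Polynomially many copies suffice | Exponentially many are needed |
|---|---|---|
| $k=1$ | $p=O(\log n/n)$ | every constant $p>0$ |
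| $2\le k=o(n)$ | $p<p_*$ | $p>p_*$ |
| $k\ge C_p\,n(t+1)$ | $p<1/2$ | $p>1/2$ |

The value $1/2$ is the threshold for correcting quantum erasures [12]. A Bell measurement needs a qubit to survive in both copies, which leads to the condition $(1-p)^2>1/2$. The difficult part is to show that three, four, or even $n^{0.99}$ copies at a time do no better.

For this we expand the variance of a likelihood ratio in the commutant of the Clifford group [13]. Each term is a tensor with nonnegative entries, and such a term is largest on stabilizer states, so it suffices to understand stabilizer measurements. These lead to an extremal question about binary codes: what fraction of the dimension of a self-orthogonal code can remain after random shortening? The answer is $(1-p)^2$. It is attained by the code $\{00,11\}$, which describes Bell sampling.

All our results concern the number of copies. Our learners search exhaustively and are not time-efficient. The lower bounds hold against unlimited computation.

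## 2 Stabilizer formalism and qubit loss

Write $\mathbb F=\mathbb F_2$ and $q=1-p$. Logarithms are binary, $D$ is the trace distance, and $\psi_A$ is the reduced state of $\psi=|\psi\rangle\langle\psi|$ on $A\subseteq[n]$. Throughout, $n$ is sufficiently large and constants may depend on $p$.

Pauli operators modulo phases are labelled by $\mathbb F^{2n}$, with symplectic form $\omega$. A subspace $W$ is *isotropic* if $W\subseteq W^\perp$ and *Lagrangian* if $W=W^\perp$. A calligraphic letter such as $\mathcal W$ denotes a stabilizer group, including its signs, and $W$ denotes its isotropic space of labels. The projector $\Pi(\mathcal W)$ onto the code space is the average of the elements of $\mathcal W$. Measuring $\mathcal W$ yields a *syndrome*, which is a linear functional on $W$.

Let $E_A$ be the space of labels supported in $A$. Put $W_A=W\cap E_A$, and define $\mathcal W_A$ likewise.

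**Lemma 1** ([1, Lemmas 3 and 7]).

1. Every $t$-doped stabilizer state is fixed by a stabilizer group of rank $n-2t$.
2. Let $W$ be an isotropic space of dimension $w\ge1$ on $a$ qubits. A uniformly random Lagrangian meets $W$ nontrivially with probability at least $1/(2^{a-w+1}+1)$, with equality for $w=1$.

Part 1 is credited in [1] to Grewal et al. The product formula that proves part 2 in [1] also gives the cases $w=1$ and $w=a$.

**Definition 2.** A *lossy copy* of $\psi$ is a set $A$, containing each qubit independently with probability $q$, together with the state $\psi_A$. A *$k$-copy learner* receives $N$ independent lossy copies and sees all the sets $A_1,\dots,A_N$ in advance. It repeatedly selects at most $k$ unused copies, applies any POVM to them, and keeps the classical outcome. All its choices may be adaptive.

In particular, the learner may search for copies whose loss patterns fit together well.

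Fix constants $0<\lambda<\lambda'<1/2$, put $\kappa=1-\lambda/\lambda'$, and let $s=O(\log n)$. An isotropic space $W$ of dimension $n-s$, or a group with these labels, is *robust* if
$$\Pr_L[\,W^\perp\cap E_L\ne0\,]\le2^{-\gamma n}.$$
Here $L$ contains each qubit independently with probability $\lambda'$, and $\gamma$ is the constant in the next lemma. When $W^\perp\cap E_L=0$, distinct errors on $L$ have distinct syndromes, so the code corrects the loss of $L$.

**Lemma 3.** For some constant $\gamma>0$, a uniformly random isotropic space of dimension $n-s$ is robust with probability at least $1-2^{-\gamma n}$.

**Proof.** A nonzero label lies in $W^\perp$ with probability at most $2^{s-n}$. For fixed $L$, the bad event thus has probability at most $\min\{1,2^{2|L|+s-n}\}$. Since $\lambda'<1/2$, Hoeffding's inequality bounds the mean of this quantity by $2^{-2\gamma n}$ for some $\gamma>0$. Apply Markov's inequality. $\square$

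The next lemma shows that the surviving part of a robust group detects a constant fraction of any space of syndromes.

**Lemma 4.** There is a constant $\beta>0$ with the following property. Let $W$ be robust, and let $J$ be a space of functionals on $W$ of dimension $b\ge1$. Let $A$ have loss rate at most $\lambda$, and let $b_A$ be the dimension of the restriction of $J$ to $W_A$. Then
$$\Pr[b_A\ge1]\ge\kappa/2,\qquad \mathbb E\,2^{-b_A/2}\le2^{-\beta b}.$$

**Proof.** By monotonicity, assume that the rate is $\lambda$. Draw $L^+$ at rate $\lambda'$, and obtain $L=[n]\setminus A$ by restoring each qubit of $L^+$ with probability $\kappa$. Condition on an $L^+$ with $W^\perp\cap E_{L^+}=0$. The map $\sigma:e\mapsto\omega(e,\cdot)|_W$ is then injective on $E_{L^+}$.

Let $X=\{e\in E_{L^+}:\sigma(e)\in J\}$ and $x=\dim X\le b$. Since $(W_A)^\perp=W^\perp+E_L$, the functionals vanishing on $W_A$ form $\sigma(E_L)$. Hence $b_A=b-\dim(X\cap E_L)$. The space $X$ has $x$ independent coordinates, lying on at least $x/2$ qubits. Each of these qubits that is restored imposes a new constraint. Therefore $b_A$ stochastically dominates
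$$b-x+\operatorname{Bin}(\lceil x/2\rceil,\kappa).$$
Conditionally, $\Pr[b_A\ge1]\ge\kappa$ and $\mathbb E2^{-b_A/2}\le\theta^{b/2}$, where $\theta=1-\kappa(1-2^{-1/2})\in(1/2,1)$. Removing the conditioning costs at most $2^{-\gamma n}$. Since $b\le n$, any positive $\beta<\min\{\gamma,-\frac12\log\theta\}$ works. $\square$

## 3 Learning the stabilizer group from lossy copies

In this section $\psi$ is fixed by an unknown robust group $\mathcal S$. Joint measurements are used only to find a robust space that commutes with $S$. The sequential test below follows the idea of Ettinger, Høyer and Knill [14].

**Lemma 5.** A robust $W\subseteq S^\perp$ can be found from $O(n(s+1))$ lossy copies with failure probability $2^{-\Omega(n)}$. Two-copy measurements suffice if $1-q^2\le\lambda$. One joint measurement suffices if $p\le\lambda$.

**Proof.** For a robust $\mathcal W$, let $J=\{\omega(v,\cdot)|_W:v\in S\}$ and $b=\dim J$. We seek a candidate with $b=0$.

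The space $W\cap S^\perp$ has dimension $n-s-b$, and its sum with $S$ is isotropic. Thus $W\cap S$ has codimension at most $b+s$ in both $W$ and $S$. A candidate is specified by this intersection, $b+s$ further vectors, and its signs. For each $b\ge1$ there are therefore at most $2^{3n(b+s)+n}\le2^{4nb(s+1)}$ candidates. Take $M=\lceil5n(s+1)/\beta\rceil$ independent sets $A_i$ of loss rate at most $\lambda$. Lemma 4 gives
$$\mathbb E\sum_{\mathcal W:\,b\ge1}\ \prod_{i=1}^M2^{-b_{A_i}/2}\le2^{1-n}.\tag{1}$$

Conjugating $\Pi(\mathcal W_A)$ by elements of $\mathcal S$ produces $2^{b_A}$ mutually orthogonal projectors. They have equal expectations in every vector fixed by $\mathcal S$, so
$$\|\Pi(\mathcal W_A)\Pi(\mathcal S)\|\le2^{-b_A/2}.\tag{2}$$

*Two-copy measurements.* For each of $M$ pairs, let $A$ be the set of qubits surviving in both copies. It has loss rate $1-q^2$. Bell measurements on $A$ reveal $g\otimes g$ for every Pauli operator $g$ supported there. Return any robust $W$ for which, in every pair, all the outcomes with labels in $W_A$ are $+1$.

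The space $S$ always qualifies. A space $W$ passes one pair with the probability that two independent measurements of $\mathcal W_A$ on $\psi$ agree. By (2), this is at most $2^{-b_A}$. Hence (1) bounds the failure probability.

*One joint measurement.* On $M$ copies put $Q_{\mathcal W}=\bigotimes_i\Pi(\mathcal W_{A_i})$. Measure $\{Q_{\mathcal W},I-Q_{\mathcal W}\}$ for all robust groups in a fixed order, and return the first one accepted. We analyze this procedure on $|\psi\rangle^{\otimes M}$, with outcomes recorded coherently. Put $\Pi=\Pi(\mathcal S)^{\otimes M}$.

First omit all tests with $b\ge1$. The remaining tests commute with $\Pi$, so the branch that has not stopped stays in the range of $\Pi$. It stops at $\mathcal S$ at the latest, and this procedure never fails.

Now reinsert the omitted tests one at a time, starting from the last. Each newly inserted test acts on a vector in the range of $\Pi$, so it changes the final vector by at most $2\|Q_{\mathcal W}\Pi\|$. By (1) and (2), the failure probability is at most $2^{2-n}$. $\square$

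We complete the search with random stabilizer bases, as in [1, 2].

> **Algorithm 1: Learning a stabilizer group from lossy copies**
>
> **Input:** lossy copies of $\psi$ and a parameter $\eta\in(0,1)$.
>
> 1. Find a robust $W_0\subseteq S^\perp$ by Lemma 5.
> 2. List all robust groups $\mathcal W$ with $W\subseteq W_0^\perp$.
> 3. Repeat $O(n(s+1)2^s/\eta)$ times. Take a copy with surviving set $A$, draw a uniformly random Lagrangian $\Lambda\supseteq W_0$, and measure $\Lambda_A$. Delete every listed group containing an operator that was observed to be $-1$.
> 4. Return any remaining group.

**Theorem 6.** A robust $\mathcal W$ with $\langle\psi|\Pi(\mathcal W)|\psi\rangle\ge1-\eta$ can be found with failure probability $2^{-\Omega(n)}$ in each of the following ways.

1. Under either hypothesis of Lemma 5, by Algorithm 1, using $O(n(s+1)2^s/\eta)$ copies.
2. If $p\le\lambda$, by single-copy measurements on $O(n^22^s\eta^{-1}(1-p/2)^{-n})$ copies.

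**Proof.** Call a robust group *bad* if it violates the required inequality. For a bad $\mathcal W$, put $f(A)=1-\langle\psi|\Pi(\mathcal W_A)|\psi\rangle$. The full syndrome is nonzero with probability greater than $\eta$. Applying Lemma 4 to the span of each nonzero syndrome gives
$$\mathbb Ef(A)\ge\kappa\eta/2\tag{3}$$
at every loss rate at most $\lambda$. Also, measuring a uniformly random element of $\mathcal W_A$ gives $-1$ with probability $f(A)/2$.

For part 1, the group $\mathcal S$ is listed and is never deleted. Lemma 1, applied to $W_0^\perp/W_0$, shows that each label in $W_0^\perp$ lies in $\Lambda$ with probability at least $2^{-s-1}$. Each copy therefore deletes a given bad group with probability at least $\kappa\eta2^{-s-3}$. The listed spaces have codimension $2s$ in $W_0^\perp$, so there are at most $2^{4ns+n}$ listed groups. A union bound proves part 1.

For part 2, list all robust groups, of which there are at most $2^{2n^2+n}$. Measure each copy in a uniformly random stabilizer basis $\Lambda$ of its surviving qubits, and use the same deletion rule.

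If $\ell$ qubits are lost, then $\dim W_A\ge n-s-2\ell$. If $W_A=0$, then $f(A)=0$. Otherwise Lemma 1 gives $\Pr[W_A\cap\Lambda\ne0]\ge2^{-\ell-s-2}$. Every linear automorphism of $W_A$ extends to a symplectic map, so a random nonzero element of this intersection is uniform on $W_A\setminus\{0\}$. The deletion probability is thus at least
$$2^{-s-3}\,\mathbb E[2^{-\ell}f(A)]=2^{-s-3}(1-p/2)^n\,\widetilde{\mathbb E}f(A),$$
where $\widetilde{\mathbb E}$ uses the loss rate $p/(2-p)\le\lambda$. Apply (3) and a union bound. $\square$

## 4 Limits of few-copy measurements

Let $\psi_0$ be any pure state, and let $|\psi\rangle=V|\psi_0\rangle$ for a uniformly random Clifford unitary $V$. For a group $G$ of lossy copies, define
$$R_G=\bigotimes_{i\in G}2^{|A_i|}\psi_{A_i},\qquad h_G(\phi)=\langle\phi|R_G|\phi\rangle.$$
For a unit vector $\phi$, the number $h_G(\phi)$ is the likelihood ratio of a POVM outcome proportional to $|\phi\rangle\langle\phi|$, relative to maximally mixed input. We will show that it is close to $1$ when $p>p_*$ and $|G|\le cn$.

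We first need the moments of $\psi$. Let $\Sigma_m$ be the set of $m$-dimensional spaces $T\subseteq\mathbb F^m\oplus\mathbb F^m$ that contain the all-ones vector and satisfy $|x|\equiv|y|\pmod4$ for all $(x,y)\in T$. Each such $T$ is a self-dual binary code. Put
$$r(T)=\sum_{(x,y)\in T}|x\rangle\langle y|,\qquad U(T)=\{x+y:(x,y)\in T\},\qquad d(T)=\dim U(T).$$
The only $T$ with $d(T)=0$ is the diagonal $\Delta$, and $r(\Delta)=I$. Since $T\cap\Delta=\{(x,x):x\in U(T)^\perp\}$, the space $T$ is determined by lifts of a basis of $U(T)$. So at most $2^{2md}$ spaces have $d(T)=d$.

Gross, Nezami and Walter [13, Theorem 4.3] proved that, for $n\ge m-1$, the operators $r(T)^{\otimes n}$ with $T\in\Sigma_m$ form a basis of the commutant of the $m$-th tensor power of the $n$-qubit Clifford group.

**Lemma 7.** Let $m\le n/4$ and $\xi=2^{1-n/4}$. Then
$$\mathbb E\,(2^n\psi)^{\otimes m}=\sum_{T\in\Sigma_m}c_T\,r(T)^{\otimes n},$$
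with $|c_T|\le2$ and $|c_\Delta-1|\le2\xi$. If $|\psi_0\rangle=|0^n\rangle$, then every $c_T\ge1-2\xi$.

**Proof.** The left side lies in the commutant. Taking inner products with the basis gives the linear system
$$\sum_{T'}2^{-n(m-\dim(T\cap T'))}c_{T'}=a_T,\qquad a_T=\operatorname{tr}\big[(r(T)^{\otimes n})^\dagger\psi_0^{\otimes m}\big].$$
The coordinates of a self-dual code split into two sets, each of which determines the codeword. Cauchy–Schwarz across this split gives $|a_T|\le1$. Moreover $a_\Delta=1$, and every $a_T=1$ when $|\psi_0\rangle=|0^n\rangle$.

At most $2^{3md}$ spaces $T'$ meet $T$ in codimension $d$. The off-diagonal row sums of the system are thus at most $\xi$. It follows that $\max_T|c_T|\le(1-\xi)^{-1}\le2$ and $|c_T-a_T|\le2\xi$. $\square$

**Lemma 8.** Let $T\in\Sigma_m$ and $L\subseteq[m]$. Then
$$2^{-|L|}\operatorname{tr}_Lr(T)=2^{d(T')-d(T)}r(T')$$
for some $T'\in\Sigma_{m-|L|}$. The code $U(T')$ consists of the words of $U(T)$ that vanish on $L$.

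**Proof.** Let $\Delta_L$ be the part of $\Delta$ supported on $L$. Obtain $T'$ from $T\cap\Delta_L^\perp=\{(x,y)\in T:x_L=y_L\}$ by deleting the coordinates in $L$. Then $U(T')$ is as claimed, and $\operatorname{tr}_Lr(T)=|T\cap\Delta_L|\,r(T')$.

The space $T\cap\Delta_L^\perp$ has codimension $\delta=d(T)-d(T')$ in $T$. Its dual $T+\Delta_L$ has dimension $m+\delta$, so $\dim(T\cap\Delta_L)=|L|-\delta$. This gives the scalar and shows that $\dim T'=m-|L|$. The other two conditions pass from $T$ to $T'$. $\square$

For a group of $k$ copies we take $m=2k$, so that each copy has two replicas. For $B\subseteq[k]$, let $M_T(B)$ be the normalized partial trace of $r(T)$ over both replicas of every copy outside $B$. By Lemma 8,
$$M_T(B)=2^{d_T(B)-d(T)}\,r(T[B]),\qquad T[B]\in\Sigma_{2|B|},\qquad d_T(B)=d(T[B]).$$
Let $B_j$ be the set of copies in the group that retain qubit $j$. Lemma 7 gives
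$$\mathbb E[R_G\otimes R_G]=\sum_{T\in\Sigma_{2k}}c_T\bigotimes_{j=1}^nM_T(B_j).\tag{4}$$

We only evaluate (4) on product vectors. For an operator $M$ on $\mathcal H\otimes\mathcal H$, define
$$\nu(M)=\max_{\|f_a\|=1}|\langle f_1\otimes f_2|M|f_3\otimes f_4\rangle|,\qquad e_T(B)=\log\nu(M_T(B)).$$
If $M$ has nonnegative entries, the maximizers can be taken nonnegative, and $\nu(M)$ is monotone in the entries. Part 2 of the next lemma is a case of the Brascamp–Lieb inequality for finite groups [15]. We prove it by Ball's convolution argument (see [16]).

**Lemma 9.**

1. If $M$ and $M'$ have nonnegative entries, then $\nu(M\otimes M')=\nu(M)\nu(M')$.
2. The maximum defining $\nu(r(T))$ is attained at four uniform superpositions over linear subspaces. These are stabilizer states with nonnegative amplitudes.

**Proof.** For part 1, apply the bound for $M'$ first:
$$\sum_{w,w'}M(w)M'(w')\prod_{a=1}^4|f_a(w_a,w_a')|\le\nu(M')\sum_wM(w)\prod_{a=1}^4\|f_a(w_a,\cdot)\|\le\nu(M)\nu(M').$$
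Products of maximizers give equality.

For part 2, write $\nu=\nu(r(T))$ and $F(u)=\sum_{w\in T}\prod_a u_a(w_a)^{1/2}$. Then $F(u)\le\nu\prod_a\|u_a\|_1^{1/2}$ for nonnegative $u_1,\dots,u_4$. If probability vectors $u_a$ attain $\nu$, then
$$\nu^2=\sum_{z\in T}\sum_{w\in T}\prod_a\big(u_a(w_a)u_a(w_a+z_a)\big)^{1/2}\le\nu\,F(u*u).$$
So the convolutions $u_a*u_a$ also attain $\nu$. Under repeated squaring, the Fourier transform $\hat u_a$ converges to the indicator of the subspace on which $|\hat u_a|=1$. The limiting distributions are therefore uniform on subspaces, and they attain $\nu$ by continuity. $\square$

We now come to the inequality that determines the threshold. For a code $C\subseteq\mathbb F^k$, let $C_B$ be the subcode supported in $B$, and put
$$\mu(C)=\dim C+\dim(C\cap C^\perp).$$
View a label on $k$ qubits as two rows in $\mathbb F^k$. The labels with both rows in $C$ form a space of dimension $2\dim C$, on which $\omega$ has a radical of dimension $2\dim(C\cap C^\perp)$. Every isotropic subspace of it therefore has dimension at most $\mu(C)$.

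**Lemma 10.** Let $B\subseteq[k]$ contain each element independently with probability $q\le1/\sqrt2$. Then $\mathbb E\,\mu(C_B)\le\dim C$ for every code $C$.

**Proof.** Let $Z=C\cap C^\perp$ and $z=\dim Z$. The dot product is nondegenerate on $C/Z$. The image of $C_B$ there has dimension $y=\dim C_B-\dim Z_B$. The radical of this image lies in its orthogonal complement, which has dimension $\dim C-z-y$. Hence
$$\mu(C_B)\le\dim C_B+\dim Z_B+(\dim C-z-y)=\dim C-z+2\dim Z_B.$$
It remains to show that $\mathbb E\dim Z_B\le q^2z$.

After permuting coordinates, $Z$ has a generator matrix $(I\mid H)$. Self-orthogonality gives $HH^{\mathsf T}=I$, so the rows of $H$ are independent. Condition on $B_0=B\cap[z]$. A word of $Z_B$ is a combination of the rows indexed by $B_0$. These rows of $H$ have $|B_0|$ independent columns, and each such column outside $B$ imposes an independent constraint. Thus $\mathbb E[\dim Z_B\mid B_0]\le q|B_0|$, whose mean is $q^2z$. $\square$

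**Lemma 11.** Let $B\subseteq[k]$ have density $1/\sqrt2$. Then $\mathbb E\,e_T(B)\le0$ for every $T\in\Sigma_{2k}$.

**Proof.** The claim does not involve $n$ or $\psi_0$. We may therefore fix $k$, let $n\to\infty$, and let $\psi$ be a uniformly random stabilizer state, with Lagrangian $S$.

Fix sets $B_1,\dots,B_n$. Choose maximizers $f_{a,j}$ for $M_T(B_j)$ as in Lemma 9, and put $\Phi_a=\bigotimes_jf_{a,j}$. Evaluate (4) between $\Phi_1\otimes\Phi_2$ and $\Phi_3\otimes\Phi_4$. Every term is nonnegative and $c_T\ge1/2$. Positivity of $R_G$ and Hölder's inequality give
$$\tfrac12\,2^{\sum_je_T(B_j)}\le\mathbb E\big[\langle\Phi_1|R_G|\Phi_3\rangle\langle\Phi_2|R_G|\Phi_4\rangle\big]\le\max_a\mathbb E\,h_G(\Phi_a)^2.\tag{5}$$

Fix $a$. View labels on the $k$ copies as $2n\times k$ matrices, with one column per copy. The stabilizer labels of $\Phi_a$ form a space $\Lambda=\bigoplus_j\Lambda_j$. Here $\Lambda_j$ is isotropic, occupies the two rows of qubit $j$, and is supported on $B_j$. Since $2^{|A|}\psi_A$ is the sum of the elements of $\mathcal S_A$, we have $h_G(\Phi_a)\le|\Lambda\cap S^k|$. Therefore
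$$\mathbb E\,h_G(\Phi_a)^2\le\sum_{v,v'\in\Lambda}\Pr[\text{all columns of }(v\mid v')\text{ lie in }S].$$

Group the pairs by the row space $X\subseteq\mathbb F^{2k}$ of $(v\mid v')$, and let $x=\dim X$. The probability is zero unless the columns commute. In that case it equals
$$\prod_{i=0}^{x-1}(2^{n-i}+1)^{-1}\le2^{4k^2-nx}.$$
Let $C$ be the projection of $X$ onto the first $k$ coordinates, and let $C'=\{c:(0,c)\in X\}$. Then $x=\dim C+\dim C'$. The rows of $v$ lie in $C$, which leaves at most $2^{\sum_j\mu(C_{B_j})}$ choices of $v$. Given $v$, two choices of $v'$ differ by an element of $\Lambda$ with rows in $C'$, which leaves at most $2^{\sum_j\mu(C'_{B_j})}$ choices.

The number of spaces $X$ depends only on $k$, so (5) yields
$$\sum_je_T(B_j)\le O_k(1)+2\max_{C\subseteq\mathbb F^k}\sum_j\big(\mu(C_{B_j})-\dim C\big).$$
Now draw the $B_j$ independently with density $1/\sqrt2$ and divide by $n$. The law of large numbers and Lemma 10 prove the claim. $\square$

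To allow $k$ to grow linearly with $n$, we need a negative mean proportional to $d(T)$, together with concentration on that scale.

**Lemma 12.** If $B\subseteq B'$, then
$$0\le e_T(B')-e_T(B)\le6\min\{|B'\setminus B|,\ d_T(B')-d_T(B)\}.$$

**Proof.** It suffices to treat $B'=B\cup\{i\}$. Replacing $T$ by $T[B']$, assume that $B'=[k]$.

Split $r(T)$ into 16 blocks according to the four bits of copy $i$. Each block has $\nu$-norm at most $\nu(r(T))$, and $M_T(B)$ is an average of four blocks. This proves the first inequality.

Let $M_0$ be the block in which the four bits are zero. Every nonzero block is obtained from $M_0$ by translating its indices, so it has the same norm. Since $M_T(B)\ge M_0/4$ entrywise,
$$\nu(r(T))\le16\,\nu(M_0)\le64\,\nu(M_T(B)).$$

Finally, suppose that $d_T(B)=d(T)$, and let $L$ consist of the two replicas of $i$. Then $T\subseteq\Delta_L^\perp$, so $\Delta_L\subseteq T$. Thus $r(T)=I\otimes M_T(B)$, and the two norms agree. $\square$

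For the rest of the section assume $p>p_*$, and put
$$\alpha=1-\sqrt2\,q>0,\qquad K=\lceil12/(p\alpha)\rceil.$$
The next lemma shows that the losses in only $O(d(T))$ copies already suppress the term $T$. The choice of these copies imitates the sparse certificates of Nagamochi and Ibaraki [17].

**Lemma 13.** Let $T\in\Sigma_{2k}$ and $d=d(T)$, and let $B$ have density $q$. There is a set $J\subseteq[k]$ with $|J|\le Kd$ such that
$$\mathbb E\,e_T(B\cup J^c)\le-\alpha d/2.$$

**Proof.** Generate $B$ by first drawing $B'$ with density $1-\alpha$, and then keeping each of its elements with probability $1/\sqrt2$. We have
$$e_T(B)=d_T(B')-d+e_{T[B']}(B).$$
The last term has nonpositive conditional mean by Lemma 11. Fix $d$ independent coordinates of $U(T)$. Each belongs to a copy outside $B'$ with probability $\alpha$, so $\mathbb E[d-d_T(B')]\ge\alpha d$. Hence $\mathbb E\,e_T(B)\le-\alpha d$.

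Each copy supplies two coordinate functionals on $U(T)$. Let $\operatorname{sp}(X)$ be the span of those supplied by a set $X$ of copies. Choose disjoint sets $J_1,\dots,J_K$ in turn, taking $J_a$ to be a minimal set of unchosen copies with the same span as all unchosen copies. Then $|J_a|\le d$. Let $J$ be their union, so that $\operatorname{sp}(J^c)\subseteq\operatorname{sp}(J_a)$ for every $a$.

Put
$$F_a=\operatorname{sp}\big((J_1\cup\dots\cup J_a)\setminus B\big),\qquad x_a=\dim\big((\operatorname{sp}(J^c)+F_a)/F_a\big).$$
The numbers $x_a$ are nonincreasing. Given $F_{a-1}$, the set $J_a$ supplies at least $x_{a-1}$ functionals independent modulo $F_{a-1}$, and each belongs to a lost copy with probability $p$. Therefore $d\ge\mathbb E\dim F_K\ge Kp\,\mathbb Ex_K$.

Since $d_T(B\cup J^c)-d_T(B)\le x_K$, Lemma 12 gives
$$\mathbb E\,e_T(B\cup J^c)\le-\alpha d+6d/(Kp)\le-\alpha d/2.\qquad\square$$

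**Theorem 14.** For every $p>p_*$ there are constants $c,c'>0$ with the following property. If $N\le2^{cn}$, then with probability $1-2^{-\Omega(n)}$ over $A_1,\dots,A_N$, every group $G$ of at most $cn$ copies and every unit vector $\phi$ satisfy
$$\mathbb E_\psi\big(h_G(\phi)-1\big)^2\le2^{-c'n}.$$

**Proof.** Fix a size $k\le cn$ and a space $T\in\Sigma_{2k}$ with $d=d(T)\ge1$. Take $J$ from Lemma 13. For every ordered group of $k$ distinct copies, Lemma 12 gives
$$\sum_je_T(B_j)\le\sum_je_T(B_j\cup J^c).$$
The right side depends only on the copies placed in the positions $J$, and there are at most $N^{Kd}$ placements. For each placement it is a function of at most $nKd$ independent bits, changes by at most 6 when one bit changes, and has mean at most $-\alpha dn/2$. By McDiarmid's inequality, it exceeds $-\alpha dn/4$ with probability at most $\exp(-\alpha^2dn/(288K))$.

A union bound over $k$, $T$ and the placements gives a failure probability of at most
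$$cn\sum_{d\ge1}2^{4cnd}\,2^{cnKd}\exp\!\Big(-\frac{\alpha^2dn}{288K}\Big)=2^{-\Omega(n)}$$
when $c$ is small enough. Take also $c\le\alpha/32$. Outside the failure event, Lemma 9 shows that every group satisfies
$$\sum_{T\ne\Delta}\nu\Big(\bigotimes_jM_T(B_j)\Big)\le\sum_{d\ge1}2^{(4c-\alpha/4)nd}=2^{-\Omega(n)}.$$
By (4) and Lemma 7, $|\mathbb E[h_G(\phi)h_G(\phi')]-1|\le2^{-\Omega(n)}$ for all unit vectors $\phi,\phi'$. The average of $h_G(\phi')$ over an orthonormal basis is $1$, so the same bound holds for $|\mathbb Eh_G(\phi)-1|$. Expanding the square finishes the proof. $\square$

The last step is a likelihood-ratio argument of the kind used in [18, 19].

**Lemma 15.** Fix the loss patterns. Suppose that $\mathbb E_\psi(h_G(\phi)-1)^2\le\delta_G$ for all groups of at most $k$ copies and all unit $\phi$. Suppose also that $\sum_G\delta_G\le\delta$ for every family of disjoint such groups. Then a $k$-copy learner outputs a state within trace distance $1/2$ of $\psi$ with probability at most $3\delta^{1/3}+2^{1-n}$.

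**Proof.** Assume $0<\delta\le1$. Fix the learner's randomness and refine its POVMs to rank one. Let $P_0$ be the distribution of the transcript on maximally mixed input. Take expectations over $\psi$ and an independent transcript from $P_0$.

The likelihood ratio $Y$ of the transcript is a product of factors $h_i$ of conditional mean $1$. Let $\chi_i$ be the variance of $h_i$ given $\psi$ and the earlier outcomes. The hypothesis gives $\mathbb E\sum_i\chi_i\le\delta$.

Put $a=\delta^{2/3}$. Define $Y'$ by stopping the product just before the first step at which the running sum of the $\chi_i$ exceeds $a$. Then $\Pr[Y\ne Y']\le\delta/a$. The process $\prod_ih_i^2e^{-\chi_i}$ is a supermartingale, so $\mathbb EY'^2\le e^a$, while $\mathbb EY'=1$. The mean total variation distance from $P_0$ is therefore
$$\mathbb E(1-Y)_+\le\delta/a+\sqrt{e^a-1}\le3\delta^{1/3}.$$
Under $P_0$, the output $\sigma$ is independent of $\psi$, so $\mathbb E\langle\psi|\sigma|\psi\rangle=2^{-n}$. Success requires $\langle\psi|\sigma|\psi\rangle\ge1/2$, which then has probability at most $2^{1-n}$. $\square$

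## 5 Learning $t$-doped stabilizer states under qubit loss

We can now state the main result. The learners in its upper bounds do not know $\psi_0$. The lower bounds hold even if $\psi_0$ is known.

**Theorem 16.** Fix $p\in(0,1)$. Let $\psi_0$ be any $n$-qubit $t$-doped stabilizer state with $t=O(\log n)$, and let $|\psi\rangle=V|\psi_0\rangle$ for a uniformly random Clifford unitary $V$. Consider learning $\psi$ from lossy copies to trace distance $\epsilon\le1/2$, with success probability at least $2/3$.

- **(a)** A single-copy learner needs $\Omega((1-p/2)^{-n})$ copies. If $p<1/2$, then $n^2\operatorname{poly}(2^t/\epsilon)(1-p/2)^{-n}$ copies suffice.
- **(b)** If $p<1-1/\sqrt2$, a two-copy learner succeeds with $n\operatorname{poly}(2^t/\epsilon)$ copies.
- **(c)** If $p>1-1/\sqrt2$, there is a constant $c>0$ such that every $cn$-copy learner using at most $2^{cn}$ copies succeeds with probability $2^{-\Omega(n)}$.
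- **(d)** If $p<1/2$, then $n\operatorname{poly}(2^t/\epsilon)$ copies suffice. The learner makes one joint measurement on $O(n(t+1))$ copies and otherwise measures single copies.
- **(e)** If $p>1/2$, every learner needs $2^{\Omega(n)}$ copies.

All the upper bounds hold with failure probability $2^{-\Omega(n)}$.

**Proof.** *Upper bounds.* Put $s=2t$. Choose a constant $\lambda<1/2$ with $\lambda\ge1-q^2$ in (b), and with $\lambda\ge p$ in (a) and (d). By Lemma 1, $\psi$ is fixed by a group whose label space is uniformly random among isotropic spaces of dimension $n-s$. By Lemma 3, this group is robust except with probability $2^{-\Omega(n)}$.

Apply Theorem 6 with $\eta=(\epsilon/6)^2$ to obtain $\mathcal W$. The normalized projection $\psi'$ of $\psi$ onto its code space satisfies $D(\psi,\psi')\le\epsilon/6$. The state $\psi'$ encodes a pure $s$-qubit state $\phi$ through a known Clifford circuit.

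Take further copies and discard those whose lost set $L$ has $W^\perp\cap E_L\ne0$. This happens to a copy with probability at most $2^{-\gamma n}$. On the other copies, correct the loss and decode. These operations map $\psi'$ exactly to $\phi$, so they yield independent copies of a state $\rho$ with $D(\rho,\phi)\le\epsilon/6$.

Estimating the $4^s$ Pauli expectations of $\rho$ from $n\operatorname{poly}(2^s/\epsilon)$ copies gives a Hermitian matrix within trace distance $\epsilon/6$ of $\rho$, except with probability $2^{-\Omega(n)}$. The pure state nearest to this matrix is within $2\epsilon/3$ of $\phi$. Its encoding is within $5\epsilon/6$ of $\psi$.

*Lower bound in (a).* The Clifford group is a unitary 2-design, so
$$\mathbb E(2^n\psi)^{\otimes2}=\frac{I+\mathrm{SWAP}}{1+2^{-n}}.$$
For a copy with $\ell_i$ lost qubits, this gives $\mathbb Eh=1$ and $\mathbb Eh^2\le1+2^{-\ell_i}$. Apply Lemma 15 with $\delta=\sum_i2^{-\ell_i}$, whose mean is $N(1-p/2)^n$. By concavity, the success probability is at most $3(N(1-p/2)^n)^{1/3}+2^{1-n}$.

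*Part (c).* Decrease $c$ in Theorem 14 so that $c\le c'/2$. Apply Lemma 15 with $\delta=N2^{-c'n}\le2^{-c'n/2}$.

*Part (e).* The 2-design formula gives $\mathbb E\operatorname{tr}\psi_A^2\le2^{-|A|}+2^{|A|-n}$. By Cauchy–Schwarz,
$$\mathbb E_\psi D(\psi_A,I/2^{|A|})\le\min\{1,2^{|A|-n/2}\}.$$
For $p>1/2$, the mean over $A$ is $2^{-\Omega(n)}$. Replacing all $N$ copies by maximally mixed states thus changes the success probability by at most $N2^{-\Omega(n)}$. After the replacement, that probability is at most $2^{1-n}$. $\square$

The proof of (a) is uniform over $p\le\lambda$, so it also applies when $p$ decreases with $n$. At constant accuracy, polynomially many single-copy measurements therefore suffice exactly when a copy loses $O(\log n)$ qubits on average.

## 6 Discussion

Single-copy measurements tolerate logarithmically many lost qubits, just as they tolerate logarithmically many non-Clifford gates. Part (a) is in this sense a counterpart for loss of the lower bound of Cho and Kim [20] for groups with many missing generators. A second copy raises the tolerable loss to about 29.3%, and no further gain is possible until linearly many copies are measured together. For constant $t$ and $p_*<p<1/2$, the least $k$ that permits polynomial sample complexity is $\Theta(n)$.

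Exponential separations between different numbers of jointly measured copies are known for other tasks [21, 22, 23]. Part (c) is closest in spirit to the theorem of Hallgren et al. [24] that coset states for graph isomorphism require measurements across $\Omega(n\log n)$ copies. Here the separation arises for ordinary stabilizer states, is caused entirely by independent loss, and begins at an exactly determined rate.

The condition $(1-p)^2>1/2$ also appears in logical Bell measurements with linear optics [25]. There the code is known, and adaptive schemes reach $p=1/2$ [26]. Theorem 16 shows that when the code must be learned, this condition binds every measurement on $o(n)$ copies.

Several questions remain open. We have not treated the critical values $p=p_*$ and $p=1/2$. The two-copy learner solves a binary low-rank matrix completion problem by exhaustive search, and we do not know a polynomial-time learner at any constant loss rate. Our learners keep only classical information between groups, so the lower bound does not cover a small quantum memory that persists throughout the experiment. Finally, our lower bounds also hold for local depolarizing noise with parameter $p$, which is obtained by replacing each lost qubit by a maximally mixed one and forgetting its location. The exact thresholds for that noise are not determined here.
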